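\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}
\title{Local limits of discrete copulas on regular sets\\ stop at $n^{3/4}$ entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be the discrete copula of a uniform $n\times n$ permutation matrix.
Freire, Saldanha and Tomei obtained its Brownian sheet limit from a local limit theorem for about $n^{1/10}$ entries.
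We find how many entries such a theorem can cover among \emph{regular} sets, those whose covariance matrix has no eigenvalue below $\log n$.
For $k=o(n^{3/4})$ we construct regular sets of $k$ entries whose joint law agrees asymptotically, in $\ell^1$, with the Gaussian density of the same mean and covariance.
If $k/n^{3/4}\to\infty$, the two are asymptotically singular on every regular set of $k$ entries.
\end{abstract}

\section{Introduction}

Let $\pi$ be a uniform random permutation of $[n]=\{1,\dots,n\}$. Its \emph{discrete copula} is the matrix
\[ X_{a,b}=\#\{i\le a:\ \pi(i)\le b\}. \]
For a point $p=(a_p,b_p)$, write $u_p=a_p/n$, $v_p=b_p/n$ and $Y_p=X_p-nu_pv_p$. Then $\EE Y_p=0$ and
\begin{equation}\label{eq:cov}
\Cov(Y_p,Y_q)=\frac{n^2}{n-1}\,(u_p\wedge u_q-u_pu_q)(v_p\wedge v_q-v_pv_q).
\end{equation}
Apart from the first factor, this is the covariance of the \emph{bridged Brownian sheet}.

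Freire, Saldanha and Tomei \cite{FST} prove that $Y/\sqrt n$ converges to that sheet in the uniform norm. Their argument rests on a local limit theorem. On a square grid with about $n^{1/20}$ lines in each direction, the probability of a typical table of values is asymptotic to a Gaussian density \cite[Section 5]{FST}. For arbitrary positions they treat a fixed number of entries \cite[Theorem 3.1]{FST}. We ask how many entries a local limit theorem can cover when their positions may be chosen freely.

For $S\subset[n-1]^2$, let $X_S=(X_p)_{p\in S}$. Let $\Sigma_S$ be its covariance matrix, and let $\varphi_S$ be the normal density with the mean and covariance of $X_S$. The error in the local limit theorem is
\[ \Delta(S)=\sum_{z\in\ZZ^S}\big|\Pr[X_S=z]-\varphi_S(z)\big|. \]
Call $S$ \emph{regular} if every eigenvalue of $\Sigma_S$ is at least $\log n$. This condition plays the role of the sparsity hypothesis in \cite{FST}. It spreads $\varphi_S$ over the lattice in every direction, so that its values sum to $1+o(1)$ and $\Delta(S)\le2+o(1)$. The grids of \cite{FST} are regular, and so are some sets with as many as $cn/\log n$ points.

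\begin{thm}\label{thm:main}
Let $k=k(n)$ be a positive integer and let $n\to\infty$.
\begin{enumerate}[(a)]
\item If $k/n^{3/4}\to0$, there are regular sets $S_n$ of $k$ points with $\Delta(S_n)\to0$.
\item If $k/n^{3/4}\to\infty$, then $\Delta(S_n)\to2$ for every sequence of regular sets $S_n$ of $k$ points.
\end{enumerate}
\end{thm}

We make no claim about sets that are not regular, or about $k$ of order exactly $n^{3/4}$.

The obvious choices of $S$ fall well short of the threshold. Regular square grids fail beyond $n^{1/2}$ entries, and regular subsets of a row or column fail beyond $n^{2/3}$ (Corollary \ref{cor:grid}). The sets in (a) lie on short segments placed along the hyperbola
\[ (1-2u)(1-2v)=-\tfrac13 . \]
The difference between neighboring entries is nearly a sum of two binomials. The direction of a segment cancels the third cumulant of this sum, and its position on the hyperbola cancels the fourth. The fifth cumulant can vanish with them only at four points of the square, and this produces the exponent $3/4$. The main work in (b) is to show that no other arrangement, whether scattered, fractal or near the boundary, cancels more.

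\medskip

The closest earlier estimates that we know concern counts in disjoint cells. Carter \cite{Carter} compares a multinomial vector with $k$ cells to a normal vector. Ouimet \cite{O1} sharpens the total variation bound to $O(k/\sqrt n)$ for cells of comparable probability, and treats hypergeometric vectors in \cite{O2}. These bounds require $k=o(\sqrt n)$. General discrete normal approximations in total variation are developed in \cite{BLX}. Recent work on random copulas and related tables includes exact distributions \cite{KMS} and functional limit theorems \cite{DLP}. Our question is modeled on the one answered by Jiang \cite{Jiang} for blocks of a random orthogonal matrix.

Three techniques below are borrowed. Separating high-dimensional laws by a centered polynomial of low degree follows \cite{BDER}. Counting dyadic rectangles in a Haar expansion goes back to Roth \cite{Roth}. The vectors in Lemma \ref{lem:triangular} are the recursive residuals of \cite{BDE}, and we control them by the determinant argument familiar from online regression.

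\medskip

Section 2 shows that large cumulants force $\Delta\to2$. Section 3 studies the difference of two entries, and Section 4 uses it to prove (a). The proof of (b) has two cases. In Section 5 most points have a close neighbor, and the fifth cumulant decides. In Section 6 most points do not, and suitable linear combinations of entries have a large third or fourth cumulant. Section 7 treats grids and lines.

\section{Cumulants and a test}

Throughout, $n$ is large and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. We drop the index from $S_n$ and say that $S$ is \emph{rejected} if $\Delta(S)\to2$.

\begin{lem}\label{lem:poisson}
Let $\varphi$ be a normal density in dimension at most $n^2$, with covariance $\Gamma\ge(\log n)I$. For a polynomial $P$ of degree at most $10$,
\[ \sum_{z\text{ integer}}P(z)\varphi(z)=\int P\varphi+O(n^{-3})\Big(\int P^2\varphi\Big)^{1/2}. \]
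If $S$ is regular and $S'\subset S$, then $S'$ is regular and $\Delta(S')\le\Delta(S)+o(1)$.
\end{lem}

\begin{proof}
Use Poisson summation, and let $G$ have density $\varphi$. Fix a frequency $m\ne0$ and put $q=m^T\Gamma m\ge|m|^2\log n$. Expanding $\EE[P(G)\mid m\cdot G]$ in Hermite polynomials bounds the term of frequency $m$ by
\[ C(1+q)^5e^{-2\pi^2q}\,\big(\EE P(G)^2\big)^{1/2}. \]
Now use $\sum_{m\ne0}n^{-5|m|^2}=O(n^{-3})$.

For the last statement, the conditional covariance of the Gaussian on $S\setminus S'$, given its values on $S'$, is again at least $(\log n)I$. So summing $\varphi_S$ over those coordinates gives $(1+O(n^{-3}))\varphi_{S'}$.
\end{proof}

For an $n\times n$ matrix $F$, put $\int F=\frac1n\sum_{i,j}F(i,j)$ and $\|F\|_r=(\int|F|^r)^{1/r}$. Let $\langle F\rangle_i$ be the average of row $i$ and $\langle F\rangle^j$ that of column $j$. Define
\[ Z(F)=\sum_iF(i,\pi(i))-\int F. \]
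Call $F$ \emph{centered} if its rows and columns sum to zero. With $\chi_a=\one_{[a]}-a/n$, we have
\[ Y_p=Z(\one_{[a_p]\times[b_p]})=Z(\chi_{a_p}\otimes\chi_{b_p}), \]
and the second matrix is centered. Hoeffding's variance formula \cite{Hoeffding} gives $\Var Z(F)\le2\|F\|_2^2$. We also use the Bernstein inequality \cite[Theorem 4.3]{BDR}:
\begin{equation}\label{eq:bernstein}
\Pr[|Z(F)|\ge t]\le4\exp\Big(-\frac{ct^2}{\|F\|_2^2+t\|F\|_\infty}\Big).
\end{equation}

Write $\kappa_r$ for the $r$th cumulant and $\kappa(\cdot,\dots,\cdot)$ for joint cumulants.

\begin{lem}\label{lem:cumulants}
If $F_1,\dots,F_4$ are centered and $Z_l=Z(F_l)$, then
\begin{align*}
\kappa(Z_1,Z_2,Z_3)&=\frac{n^2}{(n-1)(n-2)}\int F_1F_2F_3,\\
\kappa(Z_1,\dots,Z_4)&=\int F_1F_2F_3F_4
-\sum_{\rm pairings}\ \sum_i\langle F_1F_2\rangle_i\langle F_3F_4\rangle_i\\
&\quad-\sum_{\rm pairings}\ \sum_j\langle F_1F_2\rangle^j\langle F_3F_4\rangle^j
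+O\Big(\max_l\frac{\|F_l\|_4^4+\|F_l\|_2^4}{n}\Big),
\end{align*}
where the outer sums run over the three pairings of $\{1,2,3,4\}$.
\end{lem}

We call the two double sums the \emph{row terms} and the \emph{column terms}.

\begin{proof}
By polarization, take all $F_l=F$. Expand the moments according to which indices coincide, and remove the restrictions to distinct rows and columns by inclusion and exclusion. A sum in which some row or column index occurs only once vanishes. This gives $\EE Z^2=\sum F^2/(n-1)$ and the first formula.

In degree four the surviving sums are
\[ A=\sum F^4,\quad R=\sum_i\Big(\sum_jF^2\Big)^2,\quad R'=\sum_j\Big(\sum_iF^2\Big)^2,\quad Q=\Big(\sum F^2\Big)^2 \]
and $\operatorname{tr}(FF^T)^2$. Each is at most $Q$. Terms involving three or four distinct rows have probability $O(n^{-3})$, so
\[ \EE Z^4=\frac An+\frac{4A+3(Q-R-R'+A)}{n(n-1)}+O(Q/n^3). \]
Subtract $3Q/(n-1)^2$.
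\end{proof}

The quantity $\kappa_r(Z+tZ')$ is a polynomial in $t$ whose coefficients are multiples of the joint cumulants of $Z$ and $Z'$. So for $r\le4$ and any joint cumulant $\kappa$ of order $r$,
\begin{equation}\label{eq:polar}
|\kappa_r(Z+tZ')|\gtrsim|\kappa|\quad\text{for some }t\in\{0,\pm1,\pm2\}.
\end{equation}

Every rejection in this paper comes from the next lemma.

\begin{lem}\label{lem:test}
Let $S$ be regular. Let $Z_j=Z(F_j)$, for $j\le J\le n^2$, be linear combinations of the $Y_p$ with $p\in S$. Suppose that, for a constant $K$,
\begin{enumerate}[(i)]
\item $\|\sum_jt_jF_j\|_2^2\le K|t|^2$ for all $t\in\RR^J$;
\item $\sum_jF_j(x)^2\le K/\log n$ for all $x\in[n]^2$;
\item $\sum_j\sum_{r=3}^5\kappa_r(Z_j)^2\to\infty$.
\end{enumerate}
Then $S$ is rejected.
\end{lem}

\begin{proof}
Constants here depend on $K$. Choose $r$ for which the sum in (iii) is largest. Let $P_j$ be the monic Hermite polynomial of degree $r$ for the variance of $Z_j$. Since $3\le r\le5$, we have $\EE P_j(Z_j)=\kappa_r(Z_j)$. Choose a unit vector $t$ so that
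\[ T=\sum_jt_jP_j(Z_j) \]
has $\EE T\to\infty$.

Under the density $\varphi_S$, the mean of $T$ is zero and its variance is $r!\sum t_jt_l\Gamma_{jl}^r$, where $\Gamma$ is the covariance matrix of the $Z_j$. By (i) and Schur's product inequality this is at most $r!(2K)^r$. The fourth Gaussian moment of $T$ is then bounded too, by hypercontractivity. Lemma \ref{lem:poisson} gives $\sum_zT^2\varphi_S=O(1)$. By Chebyshev's inequality it remains to show that $\Var T=O(1)$ under the law of $\pi$.

Put $\bF=(F_j)_j$ and $Q=\|\sum_i\bF(i,\pi(i))\bF(i,\pi(i))^T\|$. We claim that $\EE Q^2=O(1)$. List the ones of the permutation matrix in random order and split them into five blocks of at most $n/4$. Each block can be generated by drawing independent uniform positions and skipping those in a used row or column. Each draw is kept with probability at least $9/16$, so $n$ draws suffice outside an event of probability $e^{-cn}$.

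The matrix Chernoff bound \cite{Tropp} says that independent positive semidefinite $J\times J$ matrices with $\|A_i\|\le R$ and $\|\sum\EE A_i\|\le K$ satisfy
\[ \Pr\Big[\big\|\textstyle\sum A_i\big\|\ge xK\Big]\le J(e/x)^{xK/R}\qquad(x\ge e). \]
For our $n$ draws, (i) and (ii) make this at most $n^{2-x}$ when $x\ge e^2$. Since $Q\le nK$ always, the claim follows.

Let $\delta^{ii'}\in\RR^J$ be the change in $(Z_j)$ when $\pi(i)$ and $\pi(i')$ are exchanged. It is a signed sum of four values of $\bF$. Hence $|\delta^{ii'}|=O(1)$ and
\begin{equation}\label{eq:swap}
\frac1n\sum_{i,i'}(g\cdot\delta^{ii'})^2\le8(K+Q)|g|^2\qquad(g\in\RR^J).
\end{equation}
The corresponding change in $T$ is
\[ \nabla_{ii'}T=\sum_jt_jP_j'(Z_j)\delta^{ii'}_j+O\Big(\sum_j|t_j|(1+|Z_j|)^3(\delta_j^{ii'})^2\Big). \]
By Cauchy--Schwarz, the square of the remainder is $O(\sum_jt_j^2(1+|Z_j|)^6(\delta_j^{ii'})^2)$.

The spectral gap of random transpositions \cite{DS} gives $\Var T\le\frac1{2n}\sum_{i<i'}\EE(\nabla_{ii'}T)^2$. Apply \eqref{eq:swap} to $g=(t_jP_j'(Z_j))_j$ and to the coordinate vectors. We obtain
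\[ \Var T\lesssim\sum_jt_j^2\,\EE\big[(K+Q)(1+|Z_j|)^8\big]. \]
This is $O(1)$, because \eqref{eq:bernstein} bounds every moment of $Z_j$.
\end{proof}

\section{Increments}

Let $\beta_r(v)$ be the $r$th cumulant of a Bernoulli variable with parameter $v$. With $\xi=1-2v$,
\[ \beta_2=v(1-v),\quad\beta_3=\beta_2\,\xi,\quad\beta_4=\beta_2\,\frac{3\xi^2-1}2,\quad\beta_5=\beta_2\,(3\xi^3-2\xi). \]
In particular $|\beta_3|+|\beta_4|\gtrsim\beta_2$.

A \emph{link} is a pair $e=(p,q)$ of distinct points with $\sigma=a_q-a_p\ge0$. Put $\tau=b_q-b_p$, and let $\varepsilon=1$ if $\tau\ge0$ and $\varepsilon=-1$ otherwise. We shall compare $X_q-X_p$ with a signed sum of two independent binomials, whose cumulants are
\[ K_r=\sigma\beta_r(v_p)+\varepsilon^r|\tau|\beta_r(u_q). \]

\begin{lem}\label{lem:step}
Let $p=(a,b)$ and $q=(a+\sigma,b+\tau)$, with $0\le\sigma\le(n-a)/2$ and $0\le\tau\le(n-b)/2$. Put
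\[ \hat v=v_p-\frac{Y_p}{n-a},\qquad\hat u=u_q-\frac{Y_{a+\sigma,b}}{n-b}. \]
Condition on the upper left $a\times b$ submatrix of the permutation matrix. The law of $X_q-X_p$ then depends only on $X_p$. For $u,v\in(0,1)$, its Kullback--Leibler divergence from the law of $\Bin(\sigma,v)+\Bin(\tau,u)$, with independent summands, is at most
\[ \frac{C\sigma^2}{(n-a)^2}+\frac{C\tau^2}{(n-b)^2}
+\sigma\frac{(\hat v-v)^2}{\beta_2(v)}+\tau\frac{\EE[(\hat u-u)^2\mid X_p]}{\beta_2(u)}. \]
\end{lem}

\begin{proof}
The variable $X_{a+\sigma,b}-X_p$ is hypergeometric, with $\sigma$ draws from $n-a$ rows and success ratio $\hat v$. Given the larger submatrix, $X_q-X_{a+\sigma,b}$ is hypergeometric, with $\tau$ draws from $n-b$ columns and ratio $\hat u$.

Stam \cite{Stam} shows that a hypergeometric law with $\sigma$ draws from $N$ has divergence at most $\sigma(\sigma-1)/(2(N-1)(N-\sigma+1))$ from the binomial with the same mean. Changing the binomial parameter from $\hat v$ to $v$ adds $\sigma$ times the divergence between the two Bernoulli laws. That divergence is at most $(\hat v-v)^2/\beta_2(v)$. Now use the chain rule.
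\end{proof}

\begin{lem}\label{lem:quadrature}
For a link, put $\xi=1-2v_p$ and $\zeta=\varepsilon(1-2u_q)$. Then
\begin{gather}
2K_4=3(\xi+\zeta)K_3-(3\xi\zeta+1)K_2,\label{eq:hyperbola}\\
|\xi^2-\tfrac13|+|\zeta^2-\tfrac13|\lesssim(|K_3|+|K_4|+|K_5|)/K_2.\label{eq:gauss}
\end{gather}
\end{lem}

\begin{proof}
Let $\lambda=\sigma\beta_2(v_p)/K_2$ and $m_r=\lambda\xi^r+(1-\lambda)\zeta^r$. Then
\[ K_3/K_2=m_1,\qquad K_4/K_2=(3m_2-1)/2,\qquad K_5/K_2=3m_3-2m_1. \]
Also $m_{r+2}=(\xi+\zeta)m_{r+1}-\xi\zeta m_r$. The case $r=0$ is \eqref{eq:hyperbola}.

Let $x$ be the right side of \eqref{eq:gauss}. Then $m_1$, $m_2-\frac13$ and $m_3$ are $O(x)$. The cases $r=0$ and $r=1$ give $\xi\zeta=-\frac13+O(x)$ and $\xi+\zeta=O(x)$, which imply \eqref{eq:gauss}.
\end{proof}

Thus the cumulants vanish when the nodes $\xi,\zeta$ form a quadrature rule for the uniform law on $[-1,1]$. Exactness in degree two leaves a hyperbola of choices. Exactness in degree three leaves only the Gauss nodes.

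Write $\cH^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. For probability laws it is at most the Kullback--Leibler divergence. The following is a form of the classical saddle point expansion.

\begin{lem}\label{lem:edgeworth}
Let $W$ be a sum of independent Bernoulli variables, with mean $m$ and large variance $\omega^2$. Let $\varphi$ be the corresponding normal density, restricted to $\ZZ$. Then $\cH(W,\varphi)\lesssim\epsilon$, where
\[ \epsilon=|\kappa_3(W)|\omega^{-3}+|\kappa_4(W)|\omega^{-4}+\omega^{-3}. \]
\end{lem}

\begin{proof}
For complex $z$ with $|z|\le1/2$,
\[ \log\EE e^{z(W-m)}=\tfrac12\omega^2z^2+\tfrac16\kappa_3z^3+\tfrac1{24}\kappa_4z^4+O(\omega^2|z|^5), \]
and $\kappa_3,\kappa_4=O(\omega^2)$. Let $x=m+\omega y$ be an integer with $|y|\le\omega^{1/10}$. Then
\[ \Pr[W=x]=\frac1{2\pi}\int_{-\pi}^{\pi}\EE e^{z(W-x)}\,dt,\qquad z=y/\omega+it. \]
For $|t|\le\omega^{-9/10}$ the integrand is
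\[ e^{-y^2/2-\omega^2t^2/2}\big(1+O(\epsilon(1+|y|+\omega|t|)^5)\big). \]
Elsewhere its modulus is $O(e^{-y^2/2-c\omega^2t^2})$, since tilting by $y/\omega$ changes each Bernoulli variance by a bounded factor. Hence
\[ \Pr[W=x]=\varphi(x)\big(1+O(\epsilon(1+|y|)^5)\big). \]
Both measures give mass $O(e^{-c\omega^{1/5}})$ to $|y|>\omega^{1/10}$. Summing over $x$ finishes the proof.
\end{proof}

\section{Segments along a hyperbola}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $s\le n^{2/7}$ be an integer with $s/n^{1/4}\to\infty$. We construct a regular set with $\asymp n/s$ points and $\Delta\to0$. This suffices, because Lemma \ref{lem:poisson} lets us pass to subsets.

Consider the arc
\[ v=g(u)=\frac12+\frac1{6(1-2u)},\qquad\frac15\le u\le\frac14. \]
On it $(1-2u)(1-2v)=-1/3$ and $0.9<g'<1.4$. The ratio $-\beta_3(v)/\beta_3(u)$ lies between $0.9$ and $1.1$.

Place \emph{anchors} at the points $(a,\lfloor ng(a/n)\rfloor)$ with $a=\lceil n/5\rceil+4ls^3\le n/4$, for $l=0,1,\dots$. From each anchor take $s^2$ \emph{short steps}. A short step from $p$ is $(s,\tau)$, where $\tau$ is the integer nearest to $-s\beta_3(v_p)/\beta_3(u_p)$. A \emph{long step} then leads to the next anchor, and both of its coordinates are positive and $\asymp s^3$. The points visited form an increasing chain $p_1,\dots,p_N$ with $N\asymp n/s$. Let $S$ be this chain.

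Each point lies within $O(s^3)$ of the scaled arc. So for a short step, \eqref{eq:hyperbola} gives
\begin{equation}\label{eq:short}
K_2\asymp s,\qquad K_3=O(1),\qquad K_4=O(1+s^4/n)=O(\sqrt s).
\end{equation}
For a long step, $K_2\asymp s^3$ and $K_3,K_4=O(s^3)$.

By Lemma \ref{lem:step}, $(X_{p_t})$ is a Markov chain. For a step from $p$ to $q$, put $d=\sigma+\tau$. The hypergeometric means give
\[ \EE[Y_q\mid Y_p]=\rho Y_p,\qquad\rho=\frac{(1-u_q)(1-v_q)}{(1-u_p)(1-v_p)}\in(0,1). \]
The innovations $Y_q-\rho Y_p$ are therefore uncorrelated. By \eqref{eq:cov}, their variances are $(1+O(d/n))K_2$.

Two things follow. First, the quadratic form of $\Sigma_S^{-1}$ is $O(|z|^2/s)$, so $S$ is regular. Second, $\varphi_S$ is a product of one-dimensional Gaussian kernels, with the true conditional means and with these variances. By Lemma \ref{lem:poisson} we may normalize each kernel on $\ZZ$, at a total relative cost of $O(Nn^{-3})$.

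Call a state \emph{good} if $|Y_p|\le\sqrt n\log n$. By \eqref{eq:bernstein}, all states of the true chain are good with probability $1-o(1)$. At a good state, apply Lemma \ref{lem:step} with $v=\hat v$ and $u=\EE[\hat u\mid X_p]$. The increment is within $\cH^2=O(d^2/n^2)$ of a sum $W$ of two binomials with the same mean.

The parameters of $W$ differ from $v_p,u_q$ by $O(n^{-1/2}\log n)$. Thus \eqref{eq:short} holds for the cumulants of $W$ too, and Lemma \ref{lem:edgeworth} applies with $\epsilon^2=O(s^{-3})$ for both kinds of step. The variance of $W$ differs from that of the Gaussian kernel by a relative amount $O(n^{-1/2}\log n+d/n)$. So at good states the two kernels satisfy
\[ \cH^2\lesssim s^{-3}+\frac{\log^2n}n+\frac{d^2}{n^2}. \]
The sum of these bounds over all steps is
\[ O\Big(\frac n{s^4}+\frac{\log^2n}s+\frac{s^3}n\Big)=o(1). \]
The initial laws are also at distance $o(1)$, by the one-point local limit theorem \cite[Lemma 2.5]{FST}.

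Modify the Gaussian chain so that it uses the true kernel at states that are not good. The bounds now hold at every state. Multiplying Hellinger affinities shows that the modified chain is at distance $o(1)$ from the true one. It therefore visits only good states with probability $1-o(1)$, and on such paths the modification has no effect. Hence $\Delta(S)\to0$.
\end{proof}

The same computation of innovations shows that diagonal points in the middle third of the square, spaced $C\log n$ apart, form a regular set. So (b) is not vacuous.

\section{Close pairs}

Let $S$ be regular, with $|S|/n^{3/4}\to\infty$. By Lemma \ref{lem:poisson} it is enough to reject a subset. The reflections $a\mapsto n-a$ and $b\mapsto n-b$ change the sign of $Y$ in law, and they preserve regularity and $\Delta$. We may therefore assume that $u_p,v_p\le1/2$ on $S$. Divide that quadrant into the regions
\[ \Omega=\{U/2<u\le U,\ V/2<v\le V\},\qquad U,V\in\{\tfrac12,\tfrac14,\dots\}. \]
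Since $\sum(UV)^{0.001}$ converges, some region contains $k\gtrsim|S|(UV)^{0.001}$ points. Put $\nu=nUV$. Regularity gives $2\nu\ge\log n$, so $UV\ge1/n$. Replacing $S$ by its part in $\Omega$, we have
\begin{equation}\label{eq:reduction}
S\subset\Omega,\qquad|S|=k\ge n^{0.749},\qquad k/\nu^{3/4}\to\infty.
\end{equation}
These assumptions remain in force until the end of Section 6.

For a link $e$ in $S$, let $I_e=(a_p,a_q]$ be its \emph{row interval}. Let $I'_e$ be the corresponding \emph{column interval} between $b_p$ and $b_q$. Put
\[ d_e=\sigma V+|\tau|U\asymp K_2,\qquad W_e=Y_q-Y_p,\qquad Z_e=W_e/\sqrt{d_e}. \]
The matrix $\one_{[a_q]\times[b_q]}-\one_{[a_p]\times[b_p]}$ represents $W_e$. It is supported on the rows $I_e$ and the columns $I'_e$, and its squared norm is at most $d_e$. Regularity therefore gives $d_e\ge\log n$. Consequently, if each row and column lies in a bounded number of the intervals of a family of links, the $Z_e$ satisfy (i) and (ii) of Lemma \ref{lem:test}.

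\begin{lem}\label{lem:links}
\begin{enumerate}[(a)]
\item For $3\le r\le5$, we have $\kappa_r(Z_e)=K_rd_e^{-r/2}+O(\sqrt{d_e/\nu})$.
\item Suppose $d_e,d_{e'}\le\ell$, where $\ell^2=o(\nu)$, and let $r\in\{3,4\}$. Then $\kappa_r(W_e)=K_r+o(1)$. If the row intervals of $e$ and $e'$ share $\omega$ rows and their column intervals are disjoint, then
\[ \kappa(\underbrace{W_e,\dots,W_e}_{r-1},W_{e'})
=\omega\,\frac{\beta_r(v_p)}{\beta_2(v_p)}\,(v_p\wedge v_{p'}-v_pv_{p'})+o(1). \]
Up to sign, the corresponding formula holds with rows and columns exchanged.
\end{enumerate}
\end{lem}

\begin{proof}
(a) If $\tau<0$, first reflect the columns. Apply Lemma \ref{lem:step} with $v=v_p$ and $u=u_q$; the two means then agree. Averaging over $X_p$ and using \eqref{eq:cov} bounds the divergence by
\[ O\Big(\frac\sigma{n-a}+\frac{|\tau|}{n-b}\Big)=O(d_e/\nu). \]
After centering and division by $\sqrt{d_e}$, both laws have bounded moments of every order. By Cauchy--Schwarz, their first five moments differ by $O(\cH)=O(\sqrt{d_e/\nu})$. The same is then true of their cumulants.

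(b) The centered matrix of $W_e$ equals $A_e+B_e$ up to $O(\ell/\nu)$ in each entry, where
\[ A_e=\one_{I_e}\otimes\chi_{b_p},\qquad B_e=\varepsilon\,\chi_{a_q}\otimes\one_{I'_e}. \]
All three matrices are bounded and have $\|\cdot\|_1=O(\ell)$. So making this replacement in Lemma \ref{lem:cumulants} costs $O(\ell^2/\nu)$.

An $A$ occupies a fraction $O(\ell/\nu)$ of the rows, and a $B$ occupies such a fraction of the columns. Hence the following are also $O(\ell^2/\nu)$: integrals containing both an $A$ and a $B$, row terms containing a $B$, and column terms containing an $A$.

What remains is the sum over rows of the joint cumulants of the $A$'s, evaluated at a uniform column, plus the analogous sum over columns for the $B$'s. Finally, if $\chi$ is a centered Bernoulli variable and $\chi'$ has mean zero, then $\EE[\chi'\mid\chi]$ is a multiple of $\chi$. So
\[ \kappa(\chi,\dots,\chi,\chi')=\kappa_r(\chi)\Cov(\chi,\chi')/\Var\chi, \]
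which gives the stated formula.
\end{proof}

The next lemma is where the exponent $3/4$ enters.

\begin{lem}\label{lem:disjoint}
Suppose $S$ contains $J$ links with disjoint row intervals, disjoint column intervals and $d_e\le\ell$. If $\ell=o(J)$ and $J/\nu^{3/4}\to\infty$, then $S$ is rejected.
\end{lem}

\begin{proof}
Disjointness gives $\sum d_e\le\nu$. So the errors in Lemma \ref{lem:links}(a) have bounded sum of squares.

Let $u_*=(1-3^{-1/2})/2$ and $\delta_e=|u_q-u_*|+|v_p-u_*|$. By \eqref{eq:gauss},
\[ \sum_{r=3}^5K_r^2d_e^{-r}\gtrsim\delta_e^2/d_e^3. \]
Number the links by increasing $\delta$ and put $s_j=d_1+\dots+d_j$.

We claim that $\delta_j\gtrsim s_j/\nu$ for $j\ge6\ell$. This is clear if $\delta_j\ge0.01$. Otherwise $U=V=1/4$, and each interval of the first $j$ links has an endpoint within $\delta_jn$ of $u_*n$. Disjointness gives $s_j\le\delta_jn+3\ell$. Since $s_j\ge j$, the claim follows.

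Now $\sum_jd_js_j^{-2/3}\le3s_J^{1/3}\le3\nu^{1/3}$. By H\"older's inequality,
\[ \frac J2\le\Big(\sum_{j\ge6\ell}\frac{s_j^2}{d_j^3}\Big)^{1/4}\big(3\nu^{1/3}\big)^{3/4}. \]
Thus $\sum\delta_j^2/d_j^3\gtrsim J^4/\nu^3\to\infty$, and Lemma \ref{lem:test} applies.
\end{proof}

Let $D=\lceil n^{0.01}\rceil$. Sort $S$ by $a_p$, breaking ties arbitrarily, and cut the list into \emph{row groups} of $D$ consecutive points; the last may be smaller. Define \emph{column groups} in the same way from $b_p$. A \emph{cell} is the intersection of a row group with a column group. A point is \emph{isolated} if it is alone in its cell.

\begin{prop}\label{prop:close}
If at most half of the points of $S$ are isolated, then $S$ is rejected.
\end{prop}

\begin{proof}
Put $\ell=100\nu D/k$. Then $\ell\lesssim n^{0.261}$ and $\ell^2=o(\nu)$. Discard the row groups whose extent exceeds $\ell/(2V)$ and the column groups whose extent exceeds $\ell/(2U)$. This removes at most $k/50$ points. In each remaining cell, link the points that are consecutive in the order of $a_p$. We obtain at least $k/5$ links, all with $d_e\le\ell$.

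Call a link \emph{balanced} if $|K_3|+|K_4|\le c_0K_2$, for a small constant $c_0$. For such a link, \eqref{eq:hyperbola} gives $\xi\zeta\le-1/4$. Since $u,v\le1/2$, this forces $\xi\ge1/4$ and $\zeta\le-1/4$. The smallness of $K_3$ then gives
\[ \tau<0<\sigma,\qquad\sigma V\asymp|\tau|U\asymp d_e. \]

A \emph{conflict} is one of the following:
\begin{itemize}
\item an unbalanced link;
\item two balanced links from different cells whose row intervals, or whose column intervals, overlap in at least half of the shorter interval.
\end{itemize}
A conflict involves at most three groups. In the second kind, the intervals in the other direction are disjoint, since the cells differ.

Every conflict yields a statistic with $|\kappa_3|+|\kappa_4|\gtrsim1/\ell$. For the first kind take $Z_e$ and use Lemma \ref{lem:links}(b). For the second, say the overlap is in rows and $d_e\le d_{e'}$. Then $\omega V\gtrsim d_e$. By Lemma \ref{lem:links}(b), one of $\kappa(Z_e,Z_e,Z_{e'})$ and $\kappa(Z_e,Z_e,Z_e,Z_{e'})$ is $\gtrsim1/\ell$ in absolute value. Take $Z_e+tZ_{e'}$ as in \eqref{eq:polar}.

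Choose a maximal family of conflicts no two of which share a group. If it has at least $k/(100D)$ members, Lemma \ref{lem:test} applies, because $k/(D\ell^2)\to\infty$.

Otherwise delete all the groups involved. At least $k/6$ links remain, with no conflicts among them. Each remaining cell is a strictly decreasing chain, so its own links have disjoint intervals. Any two row intervals therefore overlap in less than half of the shorter one. In particular none contains another, and none is covered by two others. So each meets at most two others, and the same holds for the column intervals. A greedy choice gives $k/30$ links to which Lemma \ref{lem:disjoint} applies.
\end{proof}

\section{Isolated points}

\begin{prop}\label{prop:isolated}
If at least half of the points of $S$ are isolated, then $S$ is rejected.
\end{prop}

Differences of two entries may now be too coarse to detect anything. We use longer linear combinations, chosen to cancel the contribution of every rectangle that contains many points. There is room to lose logarithms, so we put $L=\log n$ and write $A\lessapprox B$ for $A\le L^{O(1)}B$. Let $\Theta=L^{20}$ and $\eta=n^{-0.002}$.

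\medskip
\noindent\textit{A homogeneous subset.}
Some box in $\Omega$ with sides at most $\eta Un$ and $\eta Vn$ contains at least $\eta^2k/2$ isolated points. From these, repeatedly remove the points of any group that retains fewer than $\eta^2D/20$. There are at most $4k/D$ groups, so we are left with a set $S_0$ of $k_0\gtrsim n^{0.745}$ points.

A band of consecutive rows with at most $n^{0.005}$ points of $S_0$ cannot contain all that remains of a row group. Its points thus come from at most two row groups. The same holds for columns, so isolation gives:
\begin{equation}\label{eq:four}
\begin{gathered}
\text{a row band and a column band, each with at most $n^{0.005}$}\\
\text{points of $S_0$, have at most four of them in common.}
\end{gathered}
\end{equation}

Let $w^*$ and $h^*$ be the least powers of two that are at least $Un$ and $Vn$. For $p\in S_0$ and $1\le B\le n^{0.005}$, define three quantities.
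\begin{itemize}
\item $\mu_B(p)$ is the largest value of $wh/n$, over powers of two $w\le w^*$ and $h\le h^*$, for which the rectangle $|a-a_p|<w$, $|b-b_p|<h$ has at most $B$ points of $S_0$.
\item $w_B(p)$ is the largest power of two $w$ for which the band $|a-a_p|<w$ has at most $B$ points of $S_0$, or $0$ if there is none.
\item $h_B(p)$ is defined like $w_B(p)$, for columns.
\end{itemize}
Note that $\mu_B\ge\max(Vw_B,Uh_B)$.

The function $B\mapsto\mu_B(p)$ is nondecreasing and lies between $1/n$ and $4n$. There are $\asymp L/\log L$ thresholds of the form $n^{0.004}\Theta^i\le n^{0.005}$. So for each $p$, three consecutive thresholds $B_0<B_1<B_2$ satisfy $\mu_{B_2}(p)\lessapprox\mu_{B_0}(p)$. By the pigeonhole principle, there is a set $S_1\subset S_0$ of $k_1\gtrsim k_0/L^5$ points on which these thresholds, $\mu_{B_2}$, and
\[ \mu=\mu_{B_0},\qquad w=w_{B_1},\qquad h=h_{B_1} \]
are all constant.

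There are $O(L)$ shapes of area $n\mu$, and $O(\nu/\mu)$ rectangles of each shape cover $\Omega$. Each of these rectangles holds at most $B_0$ points whose $\mu_{B_0}$ is attained by that shape. Thus $k_1\lesssim LB_0\nu/\mu$, and $\mu\lessapprox n^{0.26}$.

\medskip
\noindent\textit{Admissible combinations.}
For $c\in\RR^{S_1}$, let $F_c=\sum_pc_p\,\chi_{a_p}\otimes\chi_{b_p}$. This matrix is centered, and $Z(F_c)=\sum c_pY_p$.

Take martingale differences along the partitions of $[n]$ by dyadic intervals $I=(t2^l,(t+1)2^l]$, and write $|I|=2^l$. This gives
\[ \chi_a=\sum_{I\ni a}\gamma_I(a)H_I. \]
Here $H_I$ is supported on $I\cap[n]$, is constant on each half of $I$, and has mean zero and maximum modulus one. Intervals with an empty half are omitted. The $H_I$ are orthogonal and $|\gamma_I|\le1$. If $a\le w^*<|I|$, then $|\gamma_I(a)|\le2w^*/|I|$. So for points of $\Omega$,
\[ \gamma_I(a)^2\sum_iH_I(i)^2\le4\min(|I|,w^*), \]
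and similarly for columns. For $R=I\times I'$ put $H_R=H_I\otimes H_{I'}$. Then
\[ F_c=\sum_R\Lambda_R(c)H_R,\qquad\Lambda_R(c)=\sum_{p\in R}\gamma_I(a_p)\gamma_{I'}(b_p)c_p. \]

Every row of $F_c$ above the support of $c$ equals $\psi^+=\sum c_p(1-u_p)\chi_{b_p}$. Every row below it equals $\psi^-=-\sum c_pu_p\chi_{b_p}$. Write
\[ \psi^+=\sum_I\Lambda_I^+(c)H_I,\qquad\psi^-=U\sum_I\Lambda^-_I(c)H_I. \]
The forms $\Lambda_I^\pm$ have coefficients of modulus at most one and involve only the points with $b_p\in I$. Define the \emph{row edges}
\[ E_c^+=\one_{\{i\le Un\}}\otimes\psi^+,\qquad E_c^-=\one\otimes\psi^-. \]
The \emph{column edges} and their forms are defined by transposition.

Let $B\in\{B_1,B_2\}$. Call a dyadic rectangle, row band or column band \emph{heavy} if its concentric triple contains more than $B$ points of $S_0$, and \emph{light} otherwise. Call $c$ \emph{$B$-admissible} if the forms of all heavy rectangles and bands vanish at $c$. This imposes $O(L^2k_0/B)$ equations. Each can be scaled to have integer coefficients of size $n^{O(1)}$.

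If $p$ lies in a light rectangle $I\times I'$, then $\min(|I|,w^*)\min(|I'|,h^*)\le n\mu_B(p)$. Each position lies in $O(L^2)$ dyadic rectangles, and each light one has at most $B$ points. Orthogonality and Cauchy--Schwarz give, for admissible vectors,
\begin{equation}\label{eq:energy}
\|F_c\|_2^2\lessapprox\mu B|c|^2,\qquad\sum_tF_{c_t}(x)^2\lesssim L^4B.
\end{equation}
The second bound holds for any admissible family with $\sum_t(c_t\cdot g)^2\le|g|^2$ for all $g$. A light column band containing $p$ has width at most $h_B(p)$, so
\begin{equation}\label{eq:edge}
\|E_c^\pm\|_2^2\le U\max_{S_1}h_B\ \sum_I\Lambda_I^\pm(c)^2.
\end{equation}
All but $\eta n$ rows of $F_c$ agree with a row edge. Hence, by Cauchy--Schwarz,
\begin{equation}\label{eq:columns}
\sum_j\big(\langle F_c^2\rangle^j\big)^2\le2\eta\|F_c\|_4^4+2\|E_c^+\|_4^4+2\|E_c^-\|_4^4.
\end{equation}
The transposes of \eqref{eq:edge} and \eqref{eq:columns} also hold.

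Nonzero admissible vectors exist, so regularity and \eqref{eq:energy} give $\mu\gtrapprox n^{-0.005}$. To reject $S$, it now suffices to find $\gtrapprox n^{0.74}$ statistics $Z(F_t)$, in the span of the $Y_p$, with
\begin{equation}\label{eq:goal}
\begin{gathered}
\Big\|\sum_ty_tF_t\Big\|_2^2\lessapprox\mu B_2|y|^2,\qquad\sum_tF_t(x)^2\lessapprox B_2,\\
|\kappa_3(Z(F_t))|+|\kappa_4(Z(F_t))|\gtrapprox\mu.
\end{gathered}
\end{equation}
Indeed, divide them by $((1+\mu)B_2L^C)^{1/2}$ for a large constant $C$. Then (i) and (ii) of Lemma \ref{lem:test} hold. The sum in (iii) is
\[ \gtrapprox n^{0.74}\frac{\mu^2}{(1+\mu)^4B_2^4}\gtrapprox n^{0.2}. \]

In the first case, bands carry much less variance than rectangles. The fourth cumulant is then positive, as for a Poisson process.

\begin{lem}\label{lem:rectangles}
If $\max(Vw,Uh)\le\mu/\Theta^2$, then $S$ is rejected.
\end{lem}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the $B_1$-admissible vectors. For $p\in S_1$, let $e_p$ be the coordinate vector and put $c^p=\Pi e_p$. By \eqref{eq:energy}, the matrices $F_{c^p}$ satisfy the first two bounds in \eqref{eq:goal}.

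The sum $\sum_p|c^p-e_p|^2$ is the codimension of the admissible space, so it is $O(L^2k_0/B_1)$. Thus all but $o(k_1)$ points satisfy
\[ |c^p-e_p|^2\le1/(4B_0). \]
Fix such a point and write $F=F_{c^p}$.

Take a shape attaining $\mu_{B_0}(p)$, and let $w',h'$ be a quarter of its two parameters, rounded up. Then $w'\le a_p\le n/2$ and $h'\le b_p\le n/2$. For $a_p-w'<i\le a_p$ and $b_p-h'<j\le b_p$, the mixed difference
\[ F(i,j)-F(i+w',j)-F(i,j+h')+F(i+w',j+h') \]
is the sum of $c^p$ over $[i,i+w')\times[j,j+h')$. That rectangle contains $p$ and at most $B_0$ points, so the sum is at least $1/2$. These quadruples of positions are disjoint. Therefore
\[ \|F\|_4^4\gtrsim w'h'/n\gtrsim\mu. \]

For the same points, $|\Lambda_I^\pm(c^p)|\le1+\sqrt\Theta$, so the edges have entries $O(L\sqrt\Theta)$. Also $\sum_p\sum_I\Lambda_I^\pm(c^p)^2\lesssim Lk_1$. By \eqref{eq:edge} and its transpose, for at least $k_1/3$ of these points all four edges satisfy
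\[ \|E\|_4^4\lesssim L^3\Theta\max(Vw,Uh)=o(\mu). \]
By \eqref{eq:columns} and its transpose, the row and column terms in Lemma \ref{lem:cumulants} are then $o(\|F\|_4^4)$. So is the error term, by \eqref{eq:energy}. Hence $\kappa_4(Z(F))\gtrsim\mu$, and \eqref{eq:goal} holds.
\end{proof}

In the remaining case we build two combinations, one extending upwards and one downwards, that overlap only in a band. We need the following fact.

\begin{lem}\label{lem:triangular}
Let $A$ be an $r\times J$ integer matrix with entries of size $n^{O(1)}$, where $J\le n^2$ and $r\log n=o(J)$. For all but $o(J)$ indices $t$ there is a unit vector $\theta_t\in\ker A$, supported on $[t]$, whose $t$th coordinate is at least $1/2$. These vectors can be taken mutually orthogonal.
\end{lem}

\begin{proof}
Let $A_t$ consist of the first $t$ columns. Let $P_t$ be the product of the nonzero eigenvalues of $A_tA_t^T$, with $P_0=1$.

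If column $t$ lies in the span of the earlier ones, write it as $A_{t-1}x_t$ with $|x_t|$ minimal. Then $P_t=P_{t-1}(1+|x_t|^2)$. Otherwise $P_t/P_{t-1}$ is the squared distance of column $t$ from that span. There are at most $r$ columns of this second kind. The product of their squared distances is a nonzero integer Gram determinant, so it is at least one.

Thus $\prod(1+|x_t|^2)\le P_J\le n^{O(r)}$, and $|x_t|^2\le3$ for all but $O(r\log n)$ indices. Normalize the vectors $(-x_t,1,0,\dots,0)$. They are orthogonal because $x_t\perp\ker A_{t-1}$.
\end{proof}

\begin{lem}\label{lem:bands}
If $\max(Vw,Uh)>\mu/\Theta^2$, then $S$ is rejected.
\end{lem}

\begin{proof}
By symmetry, assume that $Vw>\mu/\Theta^2$. Consider the dyadic row bands of height $w$ that meet $S_1$. Each has at most $B_1$ points of $S_0$, while its fivefold dilate has more than $B_1$. So there are at most $5k_0/B_1$ of them. Put
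\[ M=\lfloor k_1B_1/(10k_0)\rfloor\gtrapprox B_2. \]
At least $k_1/(2B_1)$ of the bands contain $M$ or more points of $S_1$. Using every other such band, choose sets $C_1,\dots,C_{2J}$ of $M$ points each, in increasing order of rows, with $J\asymp k_1/B_1$. Consecutive sets are separated by at least $w$ rows. Let $f_l=\one_{C_l}/M$.

Admissibility at threshold $B_2$ imposes $O(L^7J/\Theta)$ equations. Apply Lemma \ref{lem:triangular} to the even sets, and in reverse order to the odd sets. For all but $o(J)$ indices $t$, we get $B_2$-admissible vectors
\[ c_t=\sum_{l\le t}\theta_{tl}f_{2l},\qquad c'_t=\sum_{l\ge t}\theta'_{tl}f_{2l-1},\qquad\theta_{tt},\theta'_{tt}\ge\tfrac12. \]
Each of the families $(\sqrt Mc_t)$ and $(\sqrt Mc'_t)$ is orthonormal. Write $F_t=F_{c_t}$ and $F'_t=F_{c'_t}$. By \eqref{eq:energy}, both families satisfy the first two bounds in \eqref{eq:goal}, even with $B_2$ replaced by $1$. In particular their entries are $\lessapprox1$, and $\|F_t\|_r^r,\|F'_t\|_r^r\lessapprox\mu$ for $r=2,3,4$.

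Isolation makes the row edges small. By \eqref{eq:four}, a light column band has at most four points of each $C_l$. Hence
\[ \sum_I\sum_t\Lambda_I^\pm(c_t)^2\le\frac4{M^2}\sum_I\sum_l\#\{p\in C_l:b_p\in I\}\lesssim\frac{LJ}M, \]
and the same holds for $c'_t$. Use \eqref{eq:edge} together with $Uh_{B_2}\le\mu_{B_2}\lessapprox\mu$. For at least $J/2$ indices $t$, the row edges of both $F_t$ and $F'_t$ satisfy
\begin{equation}\label{eq:smalledge}
\|E\|_r^r\lessapprox\mu/M,\qquad r=2,3,4.
\end{equation}

Fix such a $t$. Put $Z=Z(F_t)$ and $Z'=Z(F'_t)$, and compute $\kappa(Z,Z,Z')$ and $\kappa(Z,Z,Z',Z')$ by Lemma \ref{lem:cumulants}. The error term is $\lessapprox(\mu+\mu^2)/n$. The column terms are $\lessapprox(\eta+1/M)\mu$, by Cauchy--Schwarz and \eqref{eq:columns}. In the integrals and the row terms, replace $F_t$ and $F'_t$ by
\[ G=F_t-E^-_{c_t},\qquad G'=F'_t-E^+_{c'_t}. \]
By H\"older's inequality and \eqref{eq:smalledge}, this costs $\lessapprox\mu M^{-1/4}$. All these errors are smaller than $Vw$ by a power of $n$.

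The matrix $G$ vanishes after the last row of $C_{2t}$. The matrix $G'$ vanishes up to and including the first row of $C_{2t-1}$. On each row $i$ in between,
\[ G(i,\cdot)=\frac{\theta_{tt}}M\sum_{p\in C_{2t},\,a_p\ge i}\chi_{b_p},\qquad
G'(i,\cdot)=-\frac{\theta'_{tt}}M\sum_{p\in C_{2t-1},\,a_p<i}\chi_{b_p}. \]
So these rows are $\alpha_i$ and $-\alpha'_i$ times averages of functions $\chi_{b_p}$, with $\alpha_i,\alpha'_i\ge0$. Both factors are at least $1/2$ on the $w$ or more rows separating the two sets.

Fix a point $p_0\in S_1$. Each of the averages differs from $\chi_{b_{p_0}}$ by at most $2\eta V$ in mean absolute value. The remaining terms of the two cumulants are therefore
\[ -\big(\beta_3(v_{p_0})+O(\eta V)\big)\sum_i\alpha_i^2\alpha'_i
\quad\text{and}\quad
\big(\beta_4(v_{p_0})+O(\eta V)\big)\sum_i\alpha_i^2\alpha_i'^2. \]
Since $|\beta_3|+|\beta_4|\gtrsim V$, one of them has absolute value $\gtrsim Vw\gtrapprox\mu$. By \eqref{eq:polar}, suitable combinations $F_t+\lambda_tF'_t$ with $|\lambda_t|\le2$ satisfy \eqref{eq:goal}.
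\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:isolated} and Theorem \ref{thm:main}(b)]
Lemmas \ref{lem:rectangles} and \ref{lem:bands} prove the proposition. For the theorem, reduce to \eqref{eq:reduction} and apply Proposition \ref{prop:close} or Proposition \ref{prop:isolated}. The case that occurs may depend on $n$. This is harmless, since every subsequence has a further subsequence that stays in one case.
\end{proof}

\section{Grids and lines}

The same test shows that Theorem \ref{thm:main}(a) could not have been reached with square grids, as used in \cite{FST}, or with a single line of the matrix.

\begin{cor}\label{cor:grid}
A regular set $S$ is rejected in each of the following cases.
\begin{enumerate}[(a)]
\item $S=\{(in/m,jn/m):0<i,j<m\}$, where $m$ divides $n$ and $m/n^{1/4}\to\infty$.
\item $S$ lies in one row or one column, and $|S|/n^{2/3}\to\infty$.
\end{enumerate}
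\end{cor}

\begin{proof}
(a) Let $\lambda=n/m^2$. Regularity gives $\lambda\gtrsim\log n$. Apply Lemma \ref{lem:test} to the indicators of the $m^2$ blocks, divided by $\sqrt\lambda$. By Lemma \ref{lem:cumulants}, each has third cumulant $\sim\lambda^{-1/2}$. The sum in (iii) is thus $\gtrsim m^4/n$.

(b) Say $b_p$ is constant. The reduction of Section 5 leaves $k$ points in one region, with $k/\nu^{2/3}\to\infty$. Links between consecutive points have disjoint intervals and $\tau=0$, so $|K_3|+|K_4|\gtrsim d_e$. Since $\sum d_e\le\nu$, convexity gives $\sum d_e^{-2}\gtrsim k^3/\nu^2\to\infty$. Lemmas \ref{lem:links}(a) and \ref{lem:test} complete the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLX} A. D. Barbour, M. J. Luczak and A. Xia,
Multivariate approximation in total variation, II: discrete normal approximation,
\emph{Ann. Probab.} 46 (2018), 1405--1440.

\bibitem{BDR} B. Bercu, B. Delyon and E. Rio,
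\emph{Concentration Inequalities for Sums and Martingales}, Springer, 2015.

\bibitem{BDE} R. L. Brown, J. Durbin and J. M. Evans,
Techniques for testing the constancy of regression relationships over time,
\emph{J. Roy. Statist. Soc. B} 37 (1975), 149--192.

\bibitem{BDER} S. Bubeck, J. Ding, R. Eldan and M. Z. R\'acz,
Testing for high-dimensional geometry in random graphs,
\emph{Random Structures Algorithms} 49 (2016), 503--532.

\bibitem{Carter} A. V. Carter,
Deficiency distance between multinomial and multivariate normal experiments,
\emph{Ann. Statist.} 30 (2002), 708--730.

\bibitem{DS} P. Diaconis and M. Shahshahani,
Generating a random permutation with random transpositions,
\emph{Z. Wahrsch. Verw. Gebiete} 57 (1981), 159--179.

\bibitem{DLP} D. Duan, H. Lyu and W. Powell,
Poisson contingency tables, Gibbs permutations, and entropic optimal transport,
arXiv:2610.14616.

\bibitem{FST} J. Freire, N. C. Saldanha and C. Tomei,
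Scaling limits of discrete copulas are bridged Brownian sheets,
arXiv:1601.03321.

\bibitem{Hoeffding} W. Hoeffding,
A combinatorial central limit theorem,
\emph{Ann. Math. Statist.} 22 (1951), 558--566.

\bibitem{Jiang} T. Jiang,
How many entries of a typical orthogonal matrix can be approximated by independent normals?,
\emph{Ann. Probab.} 34 (2006), 1497--1529.

\bibitem{KMS} D. Kokol Bukov\v{s}ek, B. Moj\v{s}kerc and N. Stopar,
Random discrete copulas, arXiv:2603.13953.

\bibitem{O1} F. Ouimet,
A precise local limit theorem for the multinomial distribution and some applications,
\emph{J. Statist. Plann. Inference} 215 (2021), 218--233.

\bibitem{O2} F. Ouimet,
On the Le Cam distance between multivariate hypergeometric and multivariate normal experiments,
arXiv:2107.11565.

\bibitem{Roth} K. F. Roth,
On irregularities of distribution,
\emph{Mathematika} 1 (1954), 73--79.

\bibitem{Stam} A. J. Stam,
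Distance between sampling with and without replacement,
\emph{Statist. Neerlandica} 32 (1978), 81--91.

\bibitem{Tropp} J. A. Tropp,
User-friendly tail bounds for sums of random matrices,
\emph{Found. Comput. Math.} 12 (2012), 389--434.

\end{thebibliography}

\end{document}
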